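# The Law of the Sampling Error in Accelerated Markov Chain Monte Carlo on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated Markov chain Monte Carlo (aMCMC) algorithms of Zhou, Liu, Zuo and Li move $M$ interacting particles with jump rates that vanish at equilibrium. The classical fluctuation theorem therefore does not describe the error left in their histograms. We determine the law of this error for all four aMCMC methods in continuous time, for positive $C^1$ targets on a lattice of $n$ states in any dimension, with polynomially many particles. The error of every observable is asymptotically Gaussian. Its variance is comparable to $n/(\gamma M)^2$ times the Dirichlet form of the observable, where $\gamma$ is the damping parameter. In particular, the variance of the number of particles in a set is governed by its perimeter instead of its volume. The covariance is determined by a nonlinear fixed-point equation. We solve it exactly for uniform targets, and asymptotically for all targets under the two Fisher methods. The proof combines dispersion of lattice waves with a convexity inequality for martingales.

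**Keywords:** Markov chain Monte Carlo; Nesterov acceleration; interacting particle systems; central limit theorem; hyperuniformity; Gaussian free field.

## 1. Introduction

The error of a classical sampler is well understood once its chains have mixed. If $M$ independent Metropolis–Hastings (MH) chains target $\pi$, their histogram is multinomial. The average of an observable $f$ then has an approximately Gaussian error of variance $\mathrm{Var}_\pi(f)/M$, and on a large state space the errors at different states are nearly uncorrelated.

Zhou et al. (2025) introduced a different kind of sampler. A momentum $\psi$ follows a damped Hamiltonian equation driven by the current histogram, and particles cross an edge only in the direction in which $\psi$ increases. Their experiments show errors of order $1/M$. They also show histograms that look smoother than those of MH, which the authors conjecture to be an effect of local feedback between neighboring states. These observations concern a random field whose distribution, to our knowledge, has not been studied. We ask:

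*What is the law of the error that remains after the accelerated particle system has settled? Which quantity takes the place of $\mathrm{Var}_\pi(f)$?*

The fluctuation theorem for jump processes (Kurtz, 1971) does not answer this, because its diffusion coefficient vanishes at equilibrium. The particles jump only because the histogram is wrong, and the histogram stays wrong only because they jump. The size of the noise is itself an unknown.

In this paper, we answer the question on large lattices. Let $p$ be the histogram, $n$ the number of states, $\gamma$ the damping parameter, and $\mathcal E$ the Dirichlet form of the MH chain. We prove that, uniformly over all observables,
$$
\sum_i (p_i-\pi_i)f_i\ \text{ is asymptotically Gaussian, with variance }\asymp\frac{n}{\gamma^2M^2}\,\mathcal E(f).
$$
We also identify the variance up to a factor $1+o(1)$. For example, the `log-Fisher` method for a target with density $\rho$ on $[0,1]^d$ satisfies
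$$
\mathbb E\sum_i\frac{(p_i-\pi_i)^2}{\pi_i}\sim 0.3183\ldots\times\Big(1+\frac1{2d}\Big)\Big(\frac{n}{\gamma M}\int\rho^{-1/2}\Big)^2 .
$$
Table 1 summarizes the uniform case. In our regime the errors at neighboring states are *negatively* correlated. The histogram is smooth because its error is small, and not because its error is spatially coherent.

| Method | Covariance of particle counts | Neighbor correlation | Variance of the count in $D$ |
|---|---|---|---|
| MH | $(M/n)\,I$ | $0$ | $\asymp (M/n)\lvert D\rvert$ |
| `Chi-squared`, `KL` | $\Theta(\gamma^{-2}H+I)$ | $-1/(2d)$ | $\asymp\gamma^{-2}\lvert\partial D\rvert$ |
| `log-Fisher`, `con-Fisher` | $\Theta(\gamma^{-2}H+H^{-1})$ | $-1/(2d)$ | $\asymp\gamma^{-2}\lvert\partial D\rvert$ |

*Table 1: Asymptotic error for the uniform target. Matrices act on vectors of sum zero, $H$ is the normalized graph Laplacian, $\Theta$ is defined in (8), and $|D|\le n/2$.*

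Work on related dynamics addresses other questions. Le and Miclo (2026) study swarm dynamics for optimization on finite sets. Zheng et al. (2026) analyze the linearization of a deterministic damped Hamiltonian flow on graphs. Tang et al. (2026) bound the finite-time particle error of Nesterov's method in continuous space. Akbari et al. (2014) give upper bounds on rounding errors in second-order load balancing.

Suppressed fluctuations are known for Gibbs measures of mean-field systems (Chen and Li, 2022) and for determinantal samplers (Bardenet and Hardy, 2020). The closest analogue of our answer is the theorem of Rider and Virág (2007), in which the Dirichlet energy gives the variance of eigenvalue statistics. Perimeter laws of this kind are a form of hyperuniformity (Torquato and Stillinger, 2003). Lei and Ni (2019) derived hyperuniformity from friction and conservative noise in a hydrodynamic model whose noise strength is a parameter. Here that strength is produced by the fluctuations themselves. Computing it from a Gaussian ansatz is in the spirit of equivalent linearization (Caughey, 1963), and our main task is to prove that the ansatz becomes exact.

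Section 2 sets up the particle system, and Section 3 states the results. Section 4 proves the Gaussian law, Section 5 evaluates the covariance, and Section 6 discusses limitations. Two deterministic lemmas are proved in the appendices.

**Notations.** We write $\|\cdot\|$ for the unnormalized Euclidean norm and the associated operator norm, and $\|\cdot\|_{\rm tr}$ for the trace norm. All limits are as the side length $L$ tends to infinity. Positive constants $c,C$ depend only on $d$, $\rho$ and the exponent $K$ in (A2). Events hold *with overwhelming probability* (w.o.p.) if their failure probability decays faster than every power of $L$, uniformly in all parameters. We set $\ell=\log^2L$ and
$$
\beta=(\mathbb E|\xi|)^2=0.6366\ldots,\qquad \xi\sim N(0,1).
$$

## 2. Preliminaries

### 2.1 The aMCMC Particle System

Fix $d\ge1$ and a positive periodic $C^1$ probability density $\rho$ on $[0,1]^d$. Let $V=(\mathbb Z/L\mathbb Z)^d$, $n=L^d$, $\pi_i\propto\rho(i/L)$ and $\rho_i=n\pi_i$. The set $E$ contains each nearest-neighbor edge once, oriented in the positive coordinate direction. For neighbors $i\sim j$, the MH rates and weights are
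$$
Q_{ij}=\frac1{2d}\min\{1,\pi_j/\pi_i\},\qquad \omega_{ij}=\pi_iQ_{ij}.
$$
The Dirichlet form is $\mathcal E(f)=\sum_{(i,j)\in E}\omega_{ij}(f_i-f_j)^2$. By comparison with the uniform target, the spectral gap satisfies $\lambda_1\asymp L^{-2}$.

We study the jump process of Zhou et al. (2025, Section 3) in continuous time. Let $p$ be the empirical distribution of $M$ particles, and put $r_i=p_i/\pi_i$. A particle moves from $i$ to $j$ at total rate $M\omega_{ij}\theta_{ij}(p)(\psi_j-\psi_i)_+$, while
$$
\dot\psi_i+\gamma\psi_i+\frac12\sum_{j\sim i}\omega_{ij}\frac{\partial\theta_{ij}}{\partial p_i}(\psi_i-\psi_j)^2+F_i(p)=0. \tag{1}
$$
The four methods are listed in Table 2.

| Method | Mobility $\theta_{ij}$ | Force $F_i$ | $\psi_i(0)$ | $\nu$ |
|---|---|---|---|---|
| `Chi-squared` | $1$ | $r_i-1$ | $-r_i$ | $1/2$ |
| `KL` | log-mean of $r_i,r_j$ | $\log r_i$ | $-\log r_i$ | $1/2$ |
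| `log-Fisher` | log-mean of $r_i,r_j$ | $\frac12\sum_{j\sim i}Q_{ij}\big(\log\frac{r_i}{r_j}+1-\frac{r_j}{r_i}\big)$ | $-\log r_i$ | $1$ |
| `con-Fisher` | $1$ | $r_i^{-1}\sum_{j\sim i}Q_{ij}\log\frac{r_i}{r_j}$ | $-r_i$ | $1$ |

*Table 2: The four methods and their initial momenta. The exponent $\nu$ describes the linearization.*

If a state becomes empty or the process explodes, it may be continued by any rule that keeps $p$ a probability vector. We will show that w.o.p. neither happens in the time range considered. Our assumptions are as follows, with $K$ an arbitrary fixed constant.

- **(A1)** The damping is constant, and $0<\gamma\le2\lambda_1^{\nu}$.
- **(A2)** The number of particles satisfies $L^{2d+2}\gamma^{-2}\le M\le L^K$.
- **(A3)** The initial particles are independent with law $\pi$.

The endpoint of (A1) is the critical damping recommended by Zhou et al.; for the Fisher methods, their Rayleigh quotient equals $\lambda_1^2$. Assumption (A3) describes their MH warm start run to equilibrium. Remark 4 treats a finite warm start.

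### 2.2 The Linear Part

Put $\mu=M/n$ and $c_e=n\omega_e\asymp1$. For $e=(i,j)$, define
$$
x_i=\frac{M(p_i-\pi_i)}{\sqrt{\rho_i}},\qquad y_i=\mu\sqrt{\rho_i}\,\psi_i,\qquad (By)_e=\sqrt{c_e}\Big(\frac{y_j}{\sqrt{\rho_j}}-\frac{y_i}{\sqrt{\rho_i}}\Big),\qquad v=By.
$$
The matrix $H=B^*B$ is similar to $-Q$. On $\mathcal X=(\sqrt\rho)^\perp$ its spectrum lies in $[\lambda_1,2]$. We have $x\in\mathcal X$, and we project $y$ onto $\mathcal X$, since constants in $\psi$ have no effect. Set
$$
\Omega=H^\nu,\qquad S=H^{2\nu-1},\qquad J=BH^{-1/2}.
$$
Thus $J$ is an isometry from $\mathcal X$ into $\mathbb R^E$. A subscript $0$ denotes the corresponding operator for the uniform target. Then $\|B-B_0\|+\|H-H_0\|\le C/L$.

Jumps across $e$ occur at rate $\sqrt{c_e}\,\theta_e|v_e|$, in the direction given by the sign of $v_e$. Let $m_e$ be the compensated net number of these jumps, divided by $\sqrt{c_e}$. The $m_e$ are orthogonal local martingales with bounded jumps, and
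$$
d\langle m_e\rangle=\alpha_e\,dt,\qquad \alpha_e=\theta_e|v_e|/\sqrt{c_e}. \tag{2}
$$
Expanding (1) around $r=1$ gives
$$
dx=(Hy+B^*R)\,dt+B^*dm,\qquad \dot y=-\gamma y-Sx+R',\qquad y(0)=-x(0)+R^0. \tag{3}
$$
Here $R_e=(\theta_e-1)v_e$. As long as $\|r-1\|_\infty\le1/2$,
$$
\|R\|+\|R'\|\le C\sqrt n\,\big(\|x\|_\infty^2+\|v\|_\infty^2\big)/\mu, \tag{4}
$$
and $R^0$ obeys the same bound at time zero.

By (A1), $\varpi=(\Omega^2-\gamma^2/4)^{1/2}$ is real. Define
$$
h_t=e^{-\gamma t/2}\frac{\sin(t\varpi)}{\varpi},\qquad k_t=\dot h_t+\gamma h_t,\qquad g_t=\Omega h_t,\qquad \kappa(t)=\Big(1+\frac{\gamma t}2\Big)e^{-\gamma t/2}.
$$
The norms of $k_t$, $g_t$ and $\dot h_t$ are at most $\kappa(t)$. Moreover, $\dot k=-\Omega g$ and $\dot g=\Omega k-\gamma g$. Integrating the derivatives of $k^2$, $g^2$ and $kg$ yields
$$
\int_0^\infty g_t^2\,dt=\frac1{2\gamma}I,\qquad \int_0^\infty k_t^2\,dt=\frac1{2\gamma}\big(I+\gamma^2\Omega^{-2}\big). \tag{5}
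$$
With the symmetric matrix $G(t)=BSh_tB^*=J\Omega g_tJ^*$, Duhamel's formula reads
$$
\begin{aligned}
x(t)&=(k_t-Hh_t)x(0)+\int_0^tk_{t-s}B^*dm(s)+\mathcal R_x(t),\\
v(t)&=-B(Sh_t+\dot h_t)x(0)-\int_0^tG(t-s)\,dm(s)+\mathcal R_v(t).
\end{aligned}\tag{6}
$$
The operators $k_t$, $Hh_t$, $BSh_t$ and $B\dot h_t$ have norm at most $C\kappa(t)$. Hence
$$
\|\mathcal R_x(t)\|+\|\mathcal R_v(t)\|\le C\kappa(t)\|R^0\|+C\int_0^t\kappa(t-s)\big(\|R\|+\|R'\|\big)\,ds. \tag{7}
$$

### 2.3 Two Martingale Facts

Let $Y$ be a square-integrable martingale starting at zero, with jumps bounded by $b$ and predictable bracket $\langle Y\rangle$.

- *Freedman's inequality* (van de Geer, 1995, Lemma 2.1). If $\langle Y\rangle\le s^2$, then $\mathbb P(\sup|Y|\ge z)\le2\exp(-z^2/(2s^2+2bz))$.
- *The martingale central limit theorem* (Liptser and Shiryayev, 1989, Section 5.5). Consider a sequence of such martingales with $b\to0$ and terminal brackets tending to $1$ in probability. Their terminal values converge in law to $N(0,1)$.

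## 3. The Law of the Sampling Error

Define a symmetric nonnegative matrix on the edges, and a constant, by
$$
A_{ee'}=\int_0^\infty G_{ee'}(t)^2\,dt,\qquad
\Theta=\begin{cases}\beta/2,&\nu=1/2,\\ (\beta/2)\big(1+\frac1{2d}\big),&\nu=1.\end{cases} \tag{8}
$$
If the intensities $\alpha_e$ were constants $a_e$, the stationary variance of $v_e$ would be $(Aa)_e$. If $v_e$ were also Gaussian, taking expectations in (2) would suggest
$$
c_e\,a_e^2=\beta\,(Aa)_e,\qquad e\in E. \tag{9}
$$

**Lemma 1.** *Equation (9) has a unique positive solution $a$, and $a_e\asymp1/\gamma$. For every positive vector $a'$,*
$$
\sum_ec_ea_ea'_e|a_e-a'_e|\le\sum_ea_e\big|c_ea_e'^2-\beta(Aa')_e\big|. \tag{10}
$$

*Proof.* By (5),
$$
\beta\sum_{e'}A_{ee'}=\frac\beta{2\gamma}\big((BB^*)^{2\nu}\big)_{ee}=\frac{\Theta}{d\gamma}\big(1+O(L^{-1})\big). \tag{11}
$$
Indeed, for the uniform target symmetry gives $((BB^*)^{2\nu})_{ee}=\mathrm{tr}(H_0^{2\nu})/(dn)$, and (11) holds without an error term. Thus the continuous map $a\mapsto(\beta Aa/c)^{1/2}$, understood entrywise, preserves a cube $[c/\gamma,C/\gamma]^E$. It therefore has a fixed point there.

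Subtracting the equations for $a$ and $a'$ gives
$$
c_e(a_e+a_e')|a_e-a_e'|\le\beta(A|a-a'|)_e+\big|c_ea_e'^2-\beta(Aa')_e\big|.
$$
Multiply by $a_e$, sum, and use (9) and the symmetry of $A$. This proves (10), which implies uniqueness. ∎

With this solution, put
$$
\Sigma=\int_0^\infty k_tB^*\,\mathrm{diag}(a)\,Bk_t\,dt.
$$
For $f:V\to\mathbb R$, let $\tilde f_i=\sqrt{\rho_i}\,(f_i-\sum_j\pi_jf_j)$, and define
$$
\mathrm{err}_t(f)=\sum_i(p_i(t)-\pi_i)f_i,\qquad s(f)^2=M^{-2}\langle\tilde f,\Sigma\tilde f\rangle.
$$

**Theorem 2.** *Assume (A1)–(A3), for any of the four methods. There is a constant $C_0$ such that the following hold uniformly over $C_0\gamma^{-1}\log M\le t\le L^K$ and all nonconstant $f$.*

1. $\mathbb E\,\mathrm{err}_t(f)^2=\big(1+O(L^{-1/80})\big)s(f)^2$.
2. $\sup_z\big|\mathbb P\big(\mathrm{err}_t(f)\le z\,s(f)\big)-\mathbb P(\xi\le z)\big|\to0$.
3. $s(f)^2\asymp n\,\mathcal E(f)/(\gamma M)^2$.

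No regularity of $f$ is required. For the indicator of any set $D$, part 3 shows that the number of particles in $D$ has variance comparable to $\gamma^{-2}$ times the number of edges leaving $D$.

**Theorem 3.** *Assume (A1).*

1. *For the uniform target, $a_e=2\Theta/\gamma$ and $\Sigma=\Theta(\gamma^{-2}H+S^{-1})$.*
2. *Suppose that $\gamma L\to0$, which is automatic for the two Fisher methods. With $I_\rho=\int\rho^{-1/2}$,*
$$
\big\|\gamma^2\Sigma-\Theta I_\rho^2H\big\|_{\rm tr}=o(n).
$$

Theorem 2 gives $\mathbb E[xx^\top]=(1+o(1))\Sigma$ in the sense of quadratic forms. Hence part 2 also holds with $\mathbb E[xx^\top]$ in place of $\Sigma$. Taking the trace gives
$$
\mathbb E\sum_i\frac{(p_i(t)-\pi_i)^2}{\pi_i}=(\Theta+o(1))\Big(\frac{I_\rho\,n}{\gamma M}\Big)^2. \tag{12}
$$
The trace norm also controls the sum of absolute entries along each shifted diagonal. Thus the correlation between neighboring errors tends to $-1/(2d)$ on all but $o(n)$ edges.

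For the uniform target, part 1 has a simple description. Let $\mathfrak g_1,\mathfrak g_2$ be independent discrete Gaussian free fields, with covariance $H^{-1}$. Every linear statistic of the count error of a Fisher method has the same asymptotic law as for the field
$$
\sqrt\Theta\,\big(\gamma^{-1}H\mathfrak g_1+\mathfrak g_2\big).
$$
For `Chi-squared` and `KL`, the field $\mathfrak g_2$ is replaced by white noise. At critical damping, the error per state is of order $L^2$ particles for the Fisher methods, and of order $L$ particles for the other two.

**Remark 4.** Start the particles anywhere and run them as independent MH chains for time $C\lambda_1^{-1}\log M$. For large $C$, their joint law is within $M^{-3}$ of (A3) in total variation. Since $|\mathrm{err}_t(f)|\le CM\,s(f)$ always holds, Theorem 2 remains true for this warm start.

## 4. Properties of the Fluctuations

Throughout this section, set
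$$
T=L^K,\qquad \sigma(t)=\sqrt\mu\,\kappa(t)+\gamma^{-1},\qquad W_e=(Aa)_e\asymp\gamma^{-2}.
$$
We repeatedly use
$$
\gamma\le C/L,\qquad \mu\gamma^2\ge nL^2,\qquad \sigma(s)\le e^{\gamma(t-s)/2}\sigma(t)\quad(s\le t). \tag{13}
$$

### 4.1 An A Priori Bound

Let $\tau$ be the first time at which $\max\{\|x\|_\infty,\|v\|_\infty\}\ge\ell\sigma(t)$. Before $\tau$ we have $\|r-1\|_\infty\le C\ell/\sqrt\mu$, so the process is well defined. We stop $m$ at $\tau$ and set $\alpha=0$ afterwards.

By (A3), $x(0)$ is a sum of $M$ independent centered vectors of bounded norm, each with covariance $n^{-1}I$ on $\mathcal X$. Reveal these vectors one at a time before time zero. For fixed $t$, the first two terms of $v_e(t)$ in (6) then form the terminal value of a martingale $Y^{e,t}$ with bounded jumps. Its terminal bracket is
$$
\Gamma_e(t)=\Gamma_e^0(t)+\int_0^t\sum_{e'}G_{ee'}(t-s)^2\alpha_{e'}(s)\,ds,\qquad \Gamma_e^0(t)=\mu\big\|(Sh_t+\dot h_t)B^*\mathbf 1_e\big\|^2. \tag{14}
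$$
More generally, for every predictable process $\zeta$ with $\|\zeta\|\le1$, (13) gives
$$
\Big\langle\sum_e\int\zeta_e\,dY^{e,t}\Big\rangle\le C\mu\kappa(t)^2+C\int_0^t\kappa(t-s)^2\,\ell\sigma(s)\,ds\le C\ell\sigma(t)^2. \tag{15}
$$
The same construction and bound apply to the coordinates of $x(t)$.

**Lemma 5.** *W.o.p., $\tau>T$. On this event, for all $t\le T$,*
$$
\|\mathcal R_x(t)\|+\|\mathcal R_v(t)\|\le C\ell^2\sqrt n\Big(\frac{\kappa(t)}\gamma+\frac1{\mu\gamma^3}\Big)\le\frac{C\ell^2}L\,\sigma(t). \tag{16}
$$

*Proof.* On $\{\tau>0\}$ and for $t\le\tau$, estimate (16) follows from (4), (7), (13) and $\int_0^t\kappa(t-s)\kappa(s)^2ds\le C\kappa(t)/\gamma$.

Fix a small constant $c'>0$. By (15) and Freedman's inequality, each martingale above stays below $c'\ell\sigma(t)$ in absolute value, except with probability $2e^{-c\ell}$. Take a union bound over all coordinates and over $t$ in a grid whose mesh is a sufficiently large negative power of $L$.

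The kernels in (6) are Lipschitz in $t$. The total variation of $m$ is w.o.p. polynomially bounded, because the jump rates are. Replacing $t$ in the kernels by the next grid point therefore extends the bound to all $t\le T$, with $2c'$ in place of $c'$. The bound on $x(0)$ gives $\tau>0$. If $\tau\le T$, then (6) and (16) at $t=\tau$ contradict the definition of $\tau$. ∎

### 4.2 Dispersion

An individual intensity $\alpha_e$ is not close to a constant. However, the brackets involve only weighted sums of intensities, and the weights are spread over many edges. For $\varphi\in\mathcal X$, define the complex edge field
$$
Z_u=J(k_u+\mathrm ig_u)\varphi. \tag{17}
$$
Its norm is nonincreasing in $u$ and at most $\sqrt2\,\kappa(u)\|\varphi\|$. Also $\|\dot Z_u\|\le C\|Z_u\|$.

**Lemma 6.** *For every $\varphi\in\mathcal X$ and $u_0\ge0$,*
$$
L^{-1/4}\int_{u_0}^{u_0+L^{1/4}}\|Z_u\|_\infty\,du\le CL^{-1/48}\|Z_{u_0}\|.
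$$

The proof is in Appendix A.

### 4.3 Self-Averaging

The next lemma converts bounds on brackets into bounds on weighted sums of absolute values, with the Gaussian constant. It assumes no independence. Running the heat equation on the remaining bracket is a device familiar from conservative hedging (Mykland, 2000).

**Lemma 7.** *Let $(Y^e)_{e\in E}$ be martingales of finite variation on a bounded time interval, starting at zero, with jumps bounded by $b\le\Lambda/2$. Suppose that $\langle\sum_e\int\zeta_e\,dY^e\rangle\le\Lambda^2$ for every predictable $\zeta$ with $\|\zeta\|\le1$. Fix deterministic $w_e,\Lambda_e\ge0$, and put*
$$
\Delta=C\ell\Lambda\big(\|w\|+(b/\Lambda)^{1/3}\|w\|_1\big).
$$
*Then w.o.p. both of the following implications hold at the terminal time:*
$$
\begin{aligned}
\langle Y^e\rangle\le\Lambda_e^2\ \text{ for all }e&\ \Longrightarrow\ \sum_ew_e|Y^e|\le\sqrt\beta\sum_ew_e\Lambda_e+\Delta,\\
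\langle Y^e\rangle\ge\Lambda_e^2\ \text{ for all }e&\ \Longrightarrow\ \sum_ew_e|Y^e|\ge\sqrt\beta\sum_ew_e\Lambda_e-\Delta.
\end{aligned}
$$

*Proof.* By scaling, take $\Lambda=1$. For $u\ge-b^2$, let
$$
U(z,u)=\mathbb E\big|z+(u+b^{2/3})^{1/2}\xi\big|.
$$
Then $U_u=\frac12U_{zz}$, $|U_z|\le1$, and $|\partial_z^jU|\le Cb^{-(j-1)/3}$ for $j=2,3,4$.

Let $\tau_e$ be the first time at which $\langle Y^e\rangle>\Lambda_e^2$, or the terminal time if there is none. The bracket has jumps of size at most $b^2$, so $\Lambda_e^2-\langle Y^e\rangle\ge-b^2$ up to and including $\tau_e$.

Put $D^e=[Y^e]-\langle Y^e\rangle$, where $[Y^e]$ is the sum of squared jumps. The chain rule, with Taylor's formula at the jumps, gives
$$
U\big(Y^e_{\tau_e},\Lambda_e^2-\langle Y^e\rangle_{\tau_e}\big)=U(0,\Lambda_e^2)+\int^{\tau_e}U_z\,dY^e+\frac12\int^{\tau_e}U_{zz}\,dD^e+O\big(b^{1/3}([Y^e]+\langle Y^e\rangle)\big). \tag{18}
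$$
The martingale $D^e$ has jumps at most $b^2$ and bracket at most $b^2\langle Y^e\rangle\le b^2$. Apply Freedman's inequality to $D^e$ and to $\int U_{zz}\,dD^e$. It shows that w.o.p. the last two terms of (18) are $O(\ell b^{1/3})$ for every $e$. Also $U(0,\Lambda_e^2)=\sqrt\beta\Lambda_e+O(b^{1/3})$.

Let $\zeta_e$ be the integrand $U_z$ up to $\tau_e$, and $\operatorname{sgn}Y^e_{\tau_e}$ afterwards. The martingale $\sum_ew_e\int\zeta_e\,dY^e$ has bracket at most $\|w\|^2$ and jumps at most $b\|w\|_1$. Hence it is w.o.p. bounded by $\ell(\|w\|+b\|w\|_1)$.

Under the first hypothesis, $\tau_e$ is the terminal time, and the left side of (18) is at least $|Y^e|$. Under the second, the left side is at most $|Y^e_{\tau_e}|+b^{1/3}$, and convexity gives
$$
|Y^e|\ge|Y^e_{\tau_e}|+\operatorname{sgn}(Y^e_{\tau_e})\,(Y^e-Y^e_{\tau_e}).
$$
Multiplying by $w_e$ and summing proves both implications. ∎

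### 4.4 Closing the Equation for the Intensities

Equation (9) also has the solution zero, so we must show that the activity does not die out. The initial fluctuations provide the required lower bound, apart from short exceptional intervals. Set
$$
\delta=\ell^2L^{-1/48},\qquad\eta=L^{-1/72},\qquad\varepsilon=L^{-1/80},\qquad \mathcal T_e=\{s\ge0:\Gamma_e^0(s)<\eta^2\mu e^{-\gamma s}\}.
$$

**Lemma 8.** *The deterministic set $\mathcal T_e$ has measure at most $C\eta$ in every unit interval.*

*Proof.* The vector $\Phi(s)=e^{\gamma s/2}(Sh_s+\dot h_s)B^*\mathbf 1_e$ solves $\ddot\Phi=-\varpi^2\Phi$, and $\mathcal T_e=\{\|\Phi\|<\eta\}$. The conserved quantity $\|\dot\Phi\|^2+\|\varpi\Phi\|^2$ is at most $C$. It is at least
$$
\|\varpi B^*\mathbf 1_e\|^2\ge\big((BB^*)_{ee}\big)^{1+2\nu}-C\gamma^2\ge c.
$$
Thus $\|\ddot\Phi\|\le C$, and $\|\dot\Phi(s)\|\ge c$ for $s\in\mathcal T_e$. By Taylor's formula, two points of $\mathcal T_e$ cannot be at a distance between $C\eta$ and a small constant. ∎

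The function $\Pi_e(u)=W_e^{-1}\sum_{e'}G_{ee'}(u)^2a_{e'}$ is a probability density on $[0,\infty)$, bounded by $C\gamma\kappa(u)^2$. We can therefore fix $c_1\in(0,1/4]$ such that $\int\Pi_e(u)e^{c_1\gamma u}du\le3/2$ for all $e$. Put
$$
b_+(s)=1+\varepsilon+Me^{-c_1\gamma s}.
$$
Call a time $s$ *good* if
$$
(1-\varepsilon)^2W_e\,\mathbf 1_{\{s\notin\mathcal T_e\}}\le\Gamma_e(s)\le b_+(s)^2W_e\quad\text{for all }e. \tag{19}
$$

**Lemma 9.** *Fix $t\le T$ and $\varphi\in\mathcal X$ with $\|\varphi\|\le2$. Let $w(s)$ be the entrywise square of $\operatorname{Re}Z_{t-s}$, or of $\operatorname{Im}Z_{t-s}$. W.o.p., if all $s\le t$ are good, then*
$$
(1-\varepsilon)\int_0^t\langle w,a\rangle\,ds-\Delta_t\le\int_0^t\langle w,\alpha\rangle\,ds\le\int_0^tb_+\langle w,a\rangle\,ds+\Delta_t,
$$
*where $\Delta_t=C\gamma^{-2}\big(\eta+\delta\gamma\sigma(t)\big)$.*

*Proof.* Fix $s$. Apply Lemma 7 to $(Y^{e,s})_e$ with weights $w_e(s)/\sqrt{c_e}$, once for each side of (19). By (15), we may take $\Lambda=C\sqrt\ell\,\sigma(s)$, and then $b/\Lambda\le C/L$.

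By Lemma 5, $\alpha_e(s)$ differs from $|Y^{e,s}|/\sqrt{c_e}$ by at most $C\ell^2\sigma(s)/L$. By (9), $\sqrt{\beta W_e/c_e}=a_e$. So w.o.p., if $s$ is good,
$$
(1-\varepsilon)\sum_{e:\,s\notin\mathcal T_e}w_ea_e-\Delta(s)\le\langle w,\alpha\rangle\le b_+(s)\langle w,a\rangle+\Delta(s),
$$
where
$$
\Delta(s)=C\ell^2\sigma(s)\big(\|Z_{t-s}\|_\infty\|Z_{t-s}\|+L^{-1/3}\|Z_{t-s}\|^2\big).
$$
By Fubini's theorem and Markov's inequality, the set of $s$ at which this implication fails w.o.p. has measure below any given power of $L^{-1}$. All integrands are polynomially bounded, so this set is negligible.

Split the integral into intervals of length $L^{1/4}$. Lemma 6 and (13) give $\int_0^t\Delta(s)\,ds\le C\delta\sigma(t)/\gamma$.

It remains to restore the terms with $s\in\mathcal T_e$. On any interval $[u_0,u_0+1]$,
$$
\sum_e\sup_u|Z_{u,e}|^2\le2\|Z_{u_0}\|^2+2\int_{u_0}^{u_0+1}\|\dot Z_u\|^2du\le C\kappa(u_0)^2.
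$$
By Lemma 8 and $a_e\le C/\gamma$, the omitted terms therefore integrate to at most $C\eta\gamma^{-2}$. ∎

The squares in (19) have become first powers in Lemma 9. Relative errors are thus halved, which allows an induction over the whole interval $[0,T]$.

**Lemma 10.** *W.o.p., every $t\le T$ is good.*

*Proof.* Let $D_e(t)=(\Gamma_e(t)-\Gamma_e^0(t))/W_e$. It suffices to prove, for all $e$ and $t\le T$, that
$$
(1-\varepsilon)^2-\frac{\eta^2\mu e^{-\gamma t}}{W_e}\le D_e(t)\le b_+(t)^2-\frac{\Gamma_e^0(t)}{W_e}. \tag{20}
$$
These inequalities hold at $t=0$. Each term is Lipschitz in $t$ with a deterministic, polynomially bounded constant. Choose a grid of polynomial size so fine that each term changes by at most $\varepsilon/4$ between consecutive points.

For $\varphi=\Omega J^*\mathbf 1_e$, we have $\operatorname{Im}Z_u=G(u)\mathbf 1_e$. Work on the event where Lemma 9 holds for all these $\varphi$ and all grid points. We show that if (20) holds up to a grid point $t$, then it holds at $t$ with margin $\varepsilon/2$. It then holds up to the next grid point, which completes the induction.

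*Upper bound.* Lemma 9 and the choice of $c_1$ give
$$
D_e(t)\le1+\varepsilon+\tfrac32Me^{-c_1\gamma t}+C\eta+C\delta\gamma\sigma(t).
$$
Also
$$
\frac{\Gamma_e^0(t)}{W_e}+C\delta\gamma\sigma(t)\le C\mu\gamma^2e^{-\gamma t/4}+C\delta\le\tfrac12Me^{-c_1\gamma t}+C\delta.
$$
Since $b_+^2\ge1+2\varepsilon+2Me^{-c_1\gamma t}$ and $\eta+\delta=o(\varepsilon)$, the required margin follows.

*Lower bound.* By (13), $\int_t^\infty\Pi_e\le C\kappa(t)\le C\delta\gamma\sigma(t)$. Lemma 9 therefore gives
$$
D_e(t)\ge1-\varepsilon-C\eta-C\delta\gamma\sigma(t).
$$
Put $z=\gamma\sqrt\mu\,e^{-\gamma t/2}$. Then $\gamma\sigma(t)\le2+\ell z$: this is immediate if $1+\gamma t/2\le\ell$, and otherwise $\gamma\sqrt\mu\,\kappa(t)\le1$. Hence
$$
D_e(t)+\frac{\eta^2\mu e^{-\gamma t}}{W_e}\ge1-\varepsilon-C\eta-C\delta+c\eta^2z^2-C\delta\ell z\ge1-\varepsilon-C\ell^6L^{-1/72}.
$$
The last step minimizes over $z$. For large $L$, the right side exceeds $(1-\varepsilon)^2+\varepsilon/2$. ∎

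### 4.5 Proof of Theorem 2

Lemma 1, (5) and (A1) give $c\gamma^{-2}H\preceq\Sigma\preceq C\gamma^{-2}H$. Since $\|B\tilde f\|^2=n\mathcal E(f)$, part 3 follows.

Normalize $\|B\tilde f\|=1$, so that $\|\tilde f\|\le CL$ and $\langle\tilde f,\Sigma\tilde f\rangle\asymp\gamma^{-2}$. Take $C_0=4/c_1$. In the stated time range,
$$
\kappa(t)\le CM^{-4},\qquad Me^{-c_1\gamma t}\le M^{-3},\qquad\gamma\sigma(t)\le2.
$$
On $\{\tau>T\}$, equation (6) and the first bound in (16) yield
$$
M\,\mathrm{err}_t(f)=\langle\tilde f,x(t)\rangle=Y+O\Big(\frac{\ell^2}{\gamma L}\Big),\qquad Y=\int_0^t\langle Bk_{t-s}\tilde f,dm(s)\rangle. \tag{21}
$$
For $\varphi=H^{1/2}\tilde f$, we have $Bk_u\tilde f=\operatorname{Re}Z_u$. Lemmas 9 and 10 show that w.o.p.
$$
\langle Y\rangle=\int_0^t\sum_e(Bk_u\tilde f)_e^2\,a_e\,du+O(\varepsilon\gamma^{-2})=\big(1+O(\varepsilon)\big)\langle\tilde f,\Sigma\tilde f\rangle.
$$
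The jumps of $Y$ are bounded, while its bracket is of order $\gamma^{-2}\to\infty$. The martingale central limit theorem therefore applies along every admissible sequence of $f$, $t$, $M$ and $\gamma$. This proves part 2.

Finally, $\langle Y\rangle$ and $M\,\mathrm{err}_t(f)$ have deterministic polynomial bounds. So does $\mathbb EY^4$, by Freedman's inequality. The exceptional events thus contribute negligibly to second moments. Part 1 follows from (21) and $\mathbb EY^2=\mathbb E\langle Y\rangle$. ∎

## 5. Evaluation of the Covariance

For the uniform target, $c_e=1/(2d)$ and (11) is exact. Thus $a_e=2\Theta/\gamma$ solves (9), and (5) gives part 1 of Theorem 3.

For part 2, the condition $\gamma L\to0$ lets waves cross the lattice many times before they are damped, so their energy equidistributes. Call a sequence of matrices $P$ indexed by $V$ *flat* if, for each fixed $z\in\mathbb Z^d$, the function $i\mapsto P_{i,i+z}$ differs from its average by $o(1)$ in mean square.

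**Lemma 11.** *If $\|P\|=O(1)$ and $\|HP-PH\|=o(1/L)$, then $P$ is flat.*

The proof is in Appendix B.

*Proof of Theorem 3, part 2.* Let $N$ be any sequence of operators on $\mathcal X$ with bounded norms. Define
$$
P^k=\gamma\int_0^\infty k_tNk_t\,dt,\qquad P^g=\gamma\int_0^\infty g_tNg_t\,dt,
$$
and extend them by zero on $\mathcal X^\perp$. They have bounded norms. Integrating the derivatives of $k_tNg_t$ and $g_tNk_t$ gives
$$
P^k\Omega-\Omega P^g=O(\gamma),\qquad\Omega P^k-P^g\Omega=O(\gamma).
$$
Thus $P^k+P^g$ commutes with $\Omega$, and hence with $H$, up to $O(\gamma)$. It is flat by Lemma 11.

The difference $D=P^k-P^g$ satisfies $\Omega D+D\Omega=O(\gamma)$. Write $D$ in an eigenbasis of $\Omega$. Since $\|H-H_0\|\to0$, only $o(n)$ rows correspond to eigenvalues below $\sqrt\gamma$, and each row has bounded norm. The squared entries of the remaining rows sum to $O(\gamma n)$. So $D$ has squared Hilbert–Schmidt norm $o(n)$, and both $P^k$ and $P^g$ are flat.

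For $e=(i,j)$, put $u_e=\rho_i^{-1/2}$. The average of $u$ over the edges in any one direction is the same number $\bar u=I_\rho+o(1)$. Since
$$
(BPB^*)_{ee}=\frac1{2d}\big(P_{ii}+P_{jj}-P_{ij}-P_{ji}\big)+O(L^{-1}),
$$
flatness implies
$$
\sum_e(u_e-\bar u)(BPB^*)_{ee}=o(n),\qquad P\in\{P^k,P^g\}. \tag{22}
$$

First take $N=H^{\nu-1}B^*\mathrm{diag}(w)BH^{\nu-1}$ with $w=\operatorname{sgn}(A(u-\bar u))$. Then $(BP^gB^*)_{ee}=\gamma(Aw)_e$. By (22) and the symmetry of $A$, we get $\gamma\|A(u-\bar u)\|_1=o(n)$. Together with (11), this shows that $a'=2\Theta I_\rho u/\gamma$ solves (9) up to an error of $\ell^1$ norm $o(n\gamma^{-2})$. Inequality (10) now gives
$$
\gamma\|a-a'\|_1=o(n).
$$

Next let $\|N\|\le1$ be arbitrary. By the last estimate, (22) and (5),
$$
\gamma^2\,\mathrm{tr}(\Sigma N)=\gamma\sum_ea_e(BP^kB^*)_{ee}=2\Theta I_\rho^2\,\mathrm{tr}(HP^k)+o(n)=\Theta I_\rho^2\,\mathrm{tr}\big((H+\gamma^2S^{-1})N\big)+o(n).
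$$
Finally, $\|\gamma^2S^{-1}\|\le4\lambda_1\to0$. Duality between the operator norm and the trace norm completes the proof. ∎

## 6. Discussions

The accelerated particle systems have a Gaussian error in which the Dirichlet form replaces the variance under the target. This law is not specific to score functions, since the `Chi-squared` method obeys it as well. The potential matters mainly through the damping that it calls for.

The results have three limitations. First, we treat continuous time, without restarts being triggered, after an MH warm start. Second, the lower bound on $M$ in (A2) comes from a crude estimate of the nonlinear terms. Formula (12) falls below the multinomial value $(n-1)/M$ once $M\gg n\gamma^{-2}$. We expect this to be essentially its true range of validity, but we have not proved it. Third, the target must vary slowly. For rough targets, localized eigenfunctions may invalidate Lemma 6.

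In particular, the image experiments of Zhou et al. (2025), which use rough targets and fewer particles, lie outside our hypotheses. The law of the error in that regime remains open.

## Appendix A. Proof of Lemma 6

We use the $TT^*$ argument for lattice dispersive equations; see Stefanov and Kevrekidis (2005). Let $H_0$ and $\Omega_0=H_0^\nu$ act separately on each directional component of an edge field.

*Step 1: comparison with the uniform lattice.* A field $w$ in the range of $B$ is a gradient multiplied by $\sqrt{c_e}$. This factor varies by $O(1/L)$ around each lattice square. Writing $\nabla_a$ for forward differences, we obtain $\|\nabla_aw_b-\nabla_bw_a\|\le C\|w\|/L$. Since
$$
(B_0B_0^*w-H_0w)_a=\frac1{2d}\sum_b\nabla_b^*(\nabla_aw_b-\nabla_bw_a)
$$
and $JH=BB^*J$, it follows that $\|JH-H_0J\|\le C/L$.

For $\nu=1/2$, use $H^{1/2}=c\int_0^\infty H(H+s)^{-1}s^{-1/2}ds$. The resolvent identity gives
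$$
\big\|JH(H+s)^{-1}-H_0(H_0+s)^{-1}J\big\|\le\min\{2,C/(Ls)\}.
$$
Hence $\|J\Omega-\Omega_0J\|\le CL^{-1/2}$ for both values of $\nu$. As $\gamma\le C/L$, we have $\|\dot Z-\mathrm i\Omega_0Z\|\le CL^{-1/2}\|Z\|$. Therefore
$$
\|Z_{u_0+u}-e^{\mathrm iu\Omega_0}Z_{u_0}\|\le CL^{-1/4}\|Z_{u_0}\|,\qquad0\le u\le L^{1/4}. \tag{23}
$$

*Step 2: decay of the kernel.* The symbol of $H_0$ is $\lambda(q)=1-d^{-1}\sum_a\cos q_a$. Freeze all coordinates but one, and write the symbol of $\Omega_0$ as $\phi(q)=(b-d^{-1}\cos q)^\nu$ with $b\ge1/d$. This function is uniformly Lipschitz, and
$$
\phi''=\frac{\cos q}d\quad(\nu=1),\qquad\phi''=-\frac{\cos^2q-2db\cos q+1}{4d^2\phi^3}\quad(\nu=\tfrac12).
$$
In both cases, $|\phi''|$ dominates a constant times the absolute value of a monic polynomial in $\cos q$ of degree at most two. So for $0<s<1$, we have $|\phi''|\ge cs$ outside boundedly many intervals of total length $Cs^{1/4}$.

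Van der Corput's lemma bounds an oscillatory integral by $C\Lambda^{-1/2}$ on an interval where the second derivative of its phase is at least $\Lambda$ in absolute value (Stein, 1993, Chapter VIII). Taking $s=|u|^{-2/3}$ for $|u|>1$ gives
$$
\Big|\int e^{\mathrm i(zq+u\phi(q))}dq\Big|\le C(1+|u|)^{-1/6}\quad\text{for all }z.
$$

On the finite lattice, take $|z|\le L/2$. If $|z|\le\sqrt L$, the average over lattice frequencies differs from the normalized integral by $O((|z|+|u|)/L)$. Otherwise, summation by parts bounds that average by $C(1+|u|)/|z|$. Thus, for $|u|\le L^{1/4}$, every entry of $e^{\mathrm iu\Omega_0}$ is at most $C(1+|u|)^{-1/6}$ in modulus.

*Step 3: duality.* For any measurable choice of edges $e(u)$ and unimodular numbers $\zeta(u)$, Step 2 gives
$$
\Big\|\int_0^{L^{1/4}}\zeta(u)e^{-\mathrm iu\Omega_0}\mathbf 1_{e(u)}\,du\Big\|^2\le C\iint(1+|u-u'|)^{-1/6}\,du\,du'\le CL^{1/2-1/24}.
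$$
Pair this vector with $Z_{u_0}$, choosing $e(u)$ and $\zeta(u)$ to attain $\|e^{\mathrm iu\Omega_0}Z_{u_0}\|_\infty$. Together with (23), this proves the lemma. ∎

## Appendix B. Proof of Lemma 11

The argument is a lattice form of velocity averaging (Golse et al., 1988). It is related to quantum ergodicity for periodic graphs (McKenzie and Sabri, 2023).

Let $\widehat P$ be the matrix of $P$ in the orthonormal Fourier basis. The Fourier coefficient of $i\mapsto P_{i,i+z}$ at frequency $q'$ is
$$
F(q')=\frac1n\sum_q\widehat P(q+q',q)e^{-\mathrm iq\cdot z}.
$$
We must show that $\sum_{q'\ne0}|F(q')|^2\to0$. Represent each coordinate of $q'$ by the angle of smallest absolute value, and set
$$
D_{q'}(q)=\lambda(q+q')-\lambda(q)=\frac2d\sum_a\sin\frac{q_a'}2\,\sin\Big(q_a+\frac{q'_a}2\Big).
$$

*High frequencies.* Since $\|H_0P-PH_0\|\le C/L$,
$$
\sum_{q,q'}\big(1+L^2D_{q'}(q)^2\big)|\widehat P(q+q',q)|^2\le Cn.
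$$
Fix $R\ge1$, and suppose that $|q'_a|>R/L$ for some $a$. Freezing the other coordinates of $q$ shows that $L|D_{q'}(q)|\ge c\sqrt R$, except for a proportion $O(R^{-1/4}+L^{-1})$ of the frequencies $q$. By Cauchy–Schwarz,
$$
\sum_{|q'|_\infty>R/L}|F(q')|^2\le C\max_{|q'|_\infty>R/L}\frac1n\sum_q\frac1{1+L^2D_{q'}(q)^2}\le C\big(R^{-1/4}+L^{-1}\big).
$$

*Low frequencies.* Boundedly many frequencies remain, so it suffices to treat $q'=\mathbf m/L$ for a fixed vector $\mathbf m\ne0$. For a trigonometric polynomial $\chi$, let $O_\chi$ send the Fourier mode $q+q'$ to $\chi(q)$ times the mode $q$.

The matrix $O_\chi$ has finite range, and its entries along each shifted diagonal are continuous functions of $i/L$, up to a uniform $o(1)$. The same holds for $L(H-H_0)$, because $\rho\in C^1$. The commutator of these two matrices therefore has norm $o(1)$. By hypothesis,
$$
\mathrm{tr}\big(P[H,O_\chi]\big)=\mathrm{tr}\big([P,H]O_\chi\big)=o(n/L),
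$$
so the same estimate holds with $H_0$ in place of $H$. Since $LD_{q'}\to\mathbf m\cdot\nabla\lambda$ uniformly, this says
$$
\frac1n\sum_q\big(\mathbf m\cdot\nabla\lambda(q)\big)\chi(q)\,\widehat P(q+q',q)\to0.
$$
The function $\mathbf m\cdot\nabla\lambda$ is nonzero almost everywhere. Hence functions of the form $(\mathbf m\cdot\nabla\lambda)\chi$ approximate $e^{-\mathrm iq\cdot z}$ in $L^1$. The entries of $\widehat P$ are bounded, so $F(q')\to0$. Letting $R\to\infty$ completes the proof. ∎
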